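# DISTRIBUTED TD(λ) VIA GOSSIP: THE EXACT CONDITION FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We add eligibility traces to the gossip-based TD(0) scheme of Mathkar and Borkar, in which every agent has its own features. For discounted as well as average cost, the algorithm converges for all chains and features exactly when a weighted numerical range of the polling matrix lies in an explicit ellipse. We also find the sharp self-polling probability that guarantees convergence on every network. For average cost it is $\lambda^2$.

## 1 Introduction

Temporal difference learning with linear function approximation is well understood for a single learner (Tsitsiklis and Van Roy 1997, 1999). Most work on networked versions concerns agents that share one set of features and average their weight vectors. (See Doan et al (2021) and Stanković et al (2020) for eligibility traces, Thoppe and Kumar (2021) for almost sure rates without double stochasticity, and Yang et al (2026) for directed networks. Hou et al (2026) allow different features, which they reconcile on shared anchor states.) The closest work is Mathkar and Borkar (2017), where each agent keeps its own features and bootstraps from the value reported by a randomly polled neighbor. They proved convergence of TD(0) for doubly stochastic polling, noted that their argument breaks down for $\lambda\neq0$, and asked whether the scheme can be adapted to general $\lambda$. To our knowledge this has remained open.

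We show that with traces the scheme can diverge under all of their assumptions, and we determine exactly which polling matrices are safe (Theorems 1 and 3). The case $\lambda=0$ contains their two convergence theorems, with double stochasticity removed and a rate added. We then answer their question. With discount factor $\alpha$, it suffices that each agent poll itself with probability exceeding
$$\kappa^*(\alpha,\lambda):=\alpha^2\lambda^2-\lambda\sqrt{(1-\alpha^2)(1-\alpha^2\lambda^2)},$$
and this threshold is sharp whenever it is positive (Theorems 2 and 4). The rule allows each agent its own $\lambda$, and also covers a class of state-dependent polling schemes.

Section 2 treats discounted cost and Section 3 average cost. Section 4 gives consequences and examples.

## 2 Discounted cost

Take a Markov chain $\{X_t\}$ on a finite set $S$, with transition matrix $P=[p(x,x')]$, stationary distribution $\eta$ and $D:=\mathrm{diag}(\eta)$. A transition costs $c(x,x')$, and $\bar c(x):=\sum_{x'}p(x,x')c(x,x')$. The aim is to approximate $J:=(I-\alpha P)^{-1}\bar c$, where $0<\alpha<1$. For complex functions on $S$ put $\langle f,g\rangle:=\sum_x\eta(x)\overline{f(x)}g(x)$. In the associated norm, $\|P\|\le1$. The Euclidean norm is $|\cdot|$. Fix deterministic step-sizes $\gamma_t>0$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

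There are $n$ agents. Agent $i$ has a feature matrix $\Phi^i$ with rows $\phi^i(x)^T$, and a parameter $\lambda_i\in[0,1]$. Set $\beta_i:=\alpha\lambda_i$ and $\Psi:=\mathrm{diag}(\Phi^1,\dots,\Phi^n)$. Starting from $z^i_{-1}=0$, agent $i$ polls agent $Y^i_{t+1}$ and runs
$$
\begin{aligned}
z^i_t&=\beta_iz^i_{t-1}+\phi^i(X_t),\\
r^i_{t+1}&=r^i_t+\gamma_tz^i_t\Big[c(X_t,X_{t+1})+\alpha\,\phi^{Y^i_{t+1}}(X_{t+1})^Tr_t^{Y^i_{t+1}}-\phi^i(X_t)^Tr^i_t\Big].
\end{aligned}\tag{1}
$$
The chain is Markov with respect to $\mathcal F_t:=\sigma(X_s,Y_s:s\le t)$. Given $\mathcal F_t$ and $X_{t+1}$, the polls are independent, and $Y^i_{t+1}=j$ with probability $q(i,j|X_t,X_{t+1})$. These probabilities form stochastic matrices $Q(x,x')$.

The first two assumptions below hold throughout. The third holds where stated.

- **(A1)** Each $\Phi^i$ has full column rank.
- **(A2)** $P$ is irreducible and aperiodic.
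- **(A3)** All $\lambda_i$ equal $\lambda$, and $Q(x,x')\equiv Q$ is irreducible and aperiodic. We then write $\beta:=\alpha\lambda$, and $\pi$ for the stationary distribution of $Q$.

**Remark:** The scheme of Mathkar and Borkar is the case of (A3) with $\lambda=0$ and $Q$ doubly stochastic. For use in Section 3, Lemmas 1–5 are proved for all $0<\alpha\le1$ with $\max_i\beta_i<1$.

Stacking the $r^i_t$ turns (1) into
$$r_{t+1}=r_t+\gamma_t(A_tr_t+b_t),\tag{2}$$
with bounded coefficients. Let $A,b$ be their means in the two-sided stationary version of the process, where $z^i_t=\sum_{k\ge0}\beta_i^k\phi^i(X_{t-k})$. Then $b^i=(\Phi^i)^TD(I-\beta_iP)^{-1}\bar c$, and under (A3)
$$A=-\Psi^T(I\otimes D)\mathcal M\Psi,\qquad \mathcal M:=\big(I\otimes(I-\beta P)^{-1}\big)(I-\alpha Q\otimes P).\tag{3}$$

Two lemmas reduce the problem to the spectrum of $A$. They use standard devices: the martingale decomposition of McLeish (1975) and the perturbed state method (Kushner and Yin 2003). Put $\varepsilon_t:=\sqrt{(\log\log t)/t}$ for $t\ge3$.

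**Lemma 1:** Let $\xi_t$ be a fixed function of $(X_t,X_{t+1},Y_{t+1})$, or such a function times a coordinate of $z_t$. Let $\bar\xi$ be its stationary mean. Then $\sum_t\gamma_t(\xi_t-\bar\xi)$ converges a.s. If $\gamma_t=\gamma/(t+1)$, its tails are a.s. $O(\varepsilon_t)$.

**Proof:** There are $C<\infty$ and $\rho\in(0,1)$ with
$$|E[\xi_t|\mathcal F_{t-k}]-\bar\xi|\le C\rho^k,\qquad 0\le k\le t.$$
Indeed, truncating the trace at lag $\ell=\lfloor k/2\rfloor$ changes $\xi_t$ and $\bar\xi$ by a geometrically small amount. The conditional mean of the truncated variable given $\mathcal F_{t-\ell}$ is a uniformly bounded function of $X_{t-\ell}$, and the chain mixes geometrically in the remaining $k-\ell$ steps.

Put $\xi_{t,k}:=E[\xi_t|\mathcal F_{t+1-k}]-E[\xi_t|\mathcal F_{t-k}]$ for $k\le t$, and $\xi_{t,k}:=0$ otherwise. Then $\xi_t-\bar\xi=\sum_k\xi_{t,k}+O(\rho^t)$. For fixed $k$, the $\xi_{t,k}$ are martingale differences of size $O(\rho^k)$. Apply the maximal Azuma–Hoeffding inequality for each $k$ and sum the resulting $L^p$ bounds. For $R_t:=\sup_T|\sum_{s=t}^T\gamma_s(\xi_s-\bar\xi)|$ this gives
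$$\|R_t\|_{L^p}\le C'\Big(p\sum_{s\ge t}\gamma_s^2\Big)^{1/2},\qquad p\ge1.$$
Thus $R_t\to0$ a.s. along a subsequence. Since $R_s\le2R_t$ for $s\ge t$, the series is a.s. Cauchy.

For the rate, take $t=2^j$ and $p=2\log j$. By Markov's inequality, $R_t$ exceeds $e$ times the above bound with probability at most $j^{-2}$. The Borel–Cantelli lemma and $R_s\le2R_t$ finish the proof. $\Box$

A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2:** Let $A_t,b_t$ be bounded deterministic sequences such that $\sum\gamma_t(A_t-A)$ and $\sum\gamma_t(b_t-b)$ converge.

(a) If $A$ is Hurwitz, every solution of (2) tends to $r^*:=-A^{-1}b$. If moreover both series have tails $O(\varepsilon_t)$, and $\gamma_t=\gamma/(t+1)$ with $\gamma$ above a constant depending only on $A$, then $|r_t-r^*|=O(\varepsilon_t)$.

(b) If $A$ has an eigenvalue with positive real part and every $I+\gamma_tA_t$ is invertible, then $x_{t+1}=(I+\gamma_tA_t)x_t$ has an unbounded solution.

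**Proof:** In (a) put $x_t:=r_t-r^*$ and $d_t:=A_tr^*+b_t$. In (b) put $d_t:=0$. Define
$$U_t:=\sum_{s\ge t}\gamma_s(A_s-A),\qquad f_t:=\sum_{s\ge t}\gamma_sd_s,\qquad y_t:=(I+U_t)x_t+f_t.$$
Both $U_t$ and $f_t$ tend to zero. Substitution gives, for large $t$,
$$y_{t+1}=y_t+\gamma_t\big[Ax_t+U_{t+1}(A_tx_t+d_t)\big]=y_t+\gamma_t\big[(A+E_t)y_t+h_t\big].$$
Here $E_t,h_t$ do not depend on the solution and are $O(|U_t|+|U_{t+1}|+|f_t|)$. In (b), $h_t=0$.

(a) Choose a positive definite $G$ with $A^TG+GA=-I$, and put $L_t:=y_t^TGy_t$. With $\theta:=1/(2|G|)$, for large $t$,
$$L_{t+1}\le(1-\theta\gamma_t)L_t+C\gamma_t|h_t|^2.$$
Hence $L_t\to0$. If $h_t=O(\varepsilon_t)$ and $\theta\gamma>1$, induction gives $L_t=O(\varepsilon_t^2)$, because $\varepsilon_{t+1}^2/\varepsilon_t^2\ge1-1/(t+1)$.

(b) Choose $\theta>0$ so that $A-\theta I$ has an eigenvalue in the right half-plane and none on the imaginary axis. Solve Lyapunov's equation separately on its stable and unstable subspaces. This gives a symmetric $G$ with a positive eigenvalue, such that $A^TG+GA-2\theta G$ is positive definite. Then $L_t:=y_t^TGy_t$ satisfies $L_{t+1}\ge(1+2\theta\gamma_t)L_t$ for $t\ge T$, with $T$ independent of the solution. By invertibility some $x_0$ gives $L_T>0$, and then $L_t\to\infty$. $\Box$

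We say that the scheme **converges** if $A$ is Hurwitz. By Lemmas 1 and 2, $r_t\to r^*$ a.s. in that case, from every initial condition. The a.s. rate is $O(\varepsilon_t)$ when $\gamma_t=\gamma/(t+1)$ with $\gamma$ large.

We say that it **can diverge** if there are a chain with all $p(x,x')>0$, and a single nonzero feature of $\eta$-mean zero for each agent, such that $\sup_t|r_t|=\infty$ a.s., for every cost and Lebesgue almost every $r_0$.

Assume (A3) up to and including Theorem 1. For $w\in(0,\infty)^n$ put $W:=\mathrm{diag}(w)$, and define the weighted numerical range
$$N_w(Q):=\{v^*WQv:\ v\in\mathbb C^n,\ v^*Wv=1\}.$$
It contains every eigenvalue of $Q$. Let
$$\mathcal E:=\Big\{\omega\in\mathbb C:\ (\mathrm{Re}\,\omega)^2+\frac{(\mathrm{Im}\,\omega)^2}{1-\alpha^2\lambda^2}\le\frac1{\alpha^2}\Big\},$$
the filled ellipse with foci $\pm\lambda$ and major semi-axis $1/\alpha$. Our criterion is
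$$N_w(Q)\subseteq\mathcal E\quad\text{for some }w\in(0,\infty)^n.\tag{C}$$
Replacing $P$ by a scalar $\zeta$ in $\mathcal M$ gives the $n\times n$ matrix $M(\zeta):=(I-\alpha\zeta Q)/(1-\beta\zeta)$.

**Lemma 3:** $N_w(Q)\subseteq\mathcal E$ if and only if $\mathrm{Re}\,v^*WM(\zeta)v\ge0$ for all $v\in\mathbb C^n$ and $|\zeta|=1$.

**Proof:** Let $v^*Wv=1$ and $\omega=v^*WQv$. Then
$$|1-\beta\zeta|^2\,\mathrm{Re}\,v^*WM(\zeta)v=1+\alpha\beta\,\mathrm{Re}\,\omega-\mathrm{Re}[(\beta+\alpha\omega)\zeta].$$
This is nonnegative for all $|\zeta|=1$ exactly when $1+\alpha\beta\,\mathrm{Re}\,\omega\ge|\beta+\alpha\omega|$. The left side is positive on $\mathcal E$, and the difference of the squares of the two sides is
$$(1-\beta^2)\big(1-\alpha^2(\mathrm{Re}\,\omega)^2\big)-\alpha^2(\mathrm{Im}\,\omega)^2.$$
So the inequality says precisely that $\omega\in\mathcal E$. $\Box$

The next proof uses the classical Fourier representation of a contraction (Sz.-Nagy and Foias 1970).

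**Lemma 4:** Suppose (C) holds. Then $A$ is Hurwitz, unless $\alpha=1$ and $\Psi r=\mathbf 1$ for some $r$.

**Proof:** Let $H$ be the symmetric part of $W^{1/2}QW^{-1/2}$. It is nonnegative and primitive, and by (C) its Perron eigenvalue is at most $1/\alpha$. Its other eigenvalues are strictly smaller in modulus, so $I+\alpha H$ is positive definite. Hence the Hermitian part of $WM(\zeta)$ is positive definite at $\zeta=-1$, and therefore on an arc around $-1$.

For a family $u=(u^i)$ of functions on $S$, put
$$B(u):=\mathrm{Re}\sum_iw_i\langle u^i,(\mathcal Mu)^i\rangle.$$
Write $u^i=v_i\mathbf 1+f^i$ with $f^i$ of mean zero. Constants and mean zero functions are orthogonal, and $P$ preserves both spaces. Thus
$$B(u)=\mathrm{Re}\,v^*WM(1)v+B(f).\tag{4}$$
The first term is nonnegative by Lemma 3. We claim that $B(f)>0$ unless $f=0$.

The restriction $P_0$ of $P$ to mean zero functions has norm at most one, and spectral radius less than one by (A2). Set $\Delta:=(I-P_0^*P_0)^{1/2}$ and $\hat f^i(\zeta):=\sum_{k\ge0}\zeta^{-k}\Delta P_0^kf^i$. This function is analytic near the unit circle. Let $\int$ denote the average over that circle. For $\ell\ge0$,
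$$\int\zeta^\ell\langle\hat f^i,\hat f^j\rangle=\sum_{k\ge0}\Big(\langle P_0^kf^i,P_0^{k+\ell}f^j\rangle-\langle P_0^{k+1}f^i,P_0^{k+\ell+1}f^j\rangle\Big)=\langle f^i,P^\ell f^j\rangle.$$
Expanding $M(\zeta)$ in powers of $\zeta$, we get
$$B(f)=\int\mathrm{Re}\sum_{i,j}w_iM(\zeta)_{ij}\langle\hat f^i(\zeta),\hat f^j(\zeta)\rangle.$$
The integrand is nonnegative, by Lemma 3 applied to each coordinate in an orthonormal basis. If the integral is zero, every $\hat f^i$ vanishes on the arc around $-1$, hence on the whole circle. The case $\ell=0$ then gives $f=0$, proving the claim.

Now suppose $Ar=\tau r$ with $r\ne0$ and $\mathrm{Re}\,\tau\ge0$. For $u=\Psi r\neq0$, (3) gives
$$B(u)=-\mathrm{Re}\,\tau\sum_iw_i|r^i|^2\le0.$$
So $\mathrm{Re}\,\tau=0$ and both terms in (4) vanish. Hence $f=0$, and $W^{1/2}v$ is an eigenvector of $H$ for $1/\alpha$, which must be the Perron eigenvalue. After multiplying $r$ by a scalar we may assume that all $v_i>0$. Then $r$ is real by (A1), so $\tau=0$. Consequently, for every $i$,
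$$0=-(r^i)^T(Ar)^i=v_i\,((I-\alpha Q)v)_i/(1-\beta).$$
Thus $v=\alpha Qv$. This forces $\alpha=1$ and $v$ constant. $\Box$

The converse uses a separation argument of the kind that proves necessity of diagonal scalings in robust control (Megretski and Treil 1993).

**Lemma 5:** If (C) fails, the scheme can diverge.

**Proof:** Define $g(\zeta,v)\in\mathbb R^n$ by $g_i(\zeta,v):=\mathrm{Re}[\bar v_i(M(\zeta)v)_i]$. The finite sums of these vectors, over $|\zeta|=1$ and $v\in\mathbb C^n$, form a convex cone.

Suppose this cone misses the open negative orthant. Separation gives $w\ge0$, $w\ne0$, with $w^Tg(\zeta,v)\ge0$ for all $\zeta,v$. If $w$ has a zero entry, irreducibility gives $i,j$ with $w_i>0=w_j$ and $q(i,j)>0$. Take $\zeta=1$, $v_i=1$, $v_j$ large and positive, and all other entries zero. Then $w^Tg<0$, a contradiction. So $w>0$, and Lemma 3 yields (C), contrary to hypothesis.

Hence there are finitely many pairs $(\zeta_k,v^{(k)})$ with $\sum_kg_i(\zeta_k,v^{(k)})<0$ for every $i$. By continuity we may take the $\zeta_k$ to be $m$th roots of unity for one large $m$, with all the numbers $\zeta_k,\bar\zeta_k$ distinct.

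Let $P$ be the shift $x\mapsto x+1$ on $S=\mathbb Z_m$, with $\eta$ uniform. The functions $\chi_k(x):=\zeta_k^x$ and their conjugates are orthonormal and have mean zero, and $P\chi_k=\zeta_k\chi_k$. For $u^i:=2\,\mathrm{Re}\sum_kv^{(k)}_i\chi_k$ we obtain
$$d_i:=-\langle u^i,(\mathcal Mu)^i\rangle=-2\sum_kg_i(\zeta_k,v^{(k)})>0.$$
Replace $P$ by $(1-\delta)P+\delta\mathbf 1\mathbf 1^T/m$, with $\delta>0$ so small that the recomputed $d_i$ stay positive. This leaves $\eta$ unchanged. Give agent $i$ the single feature $u^i/\sqrt{d_i}$, and put $r^i:=\sqrt{d_i}$. Then $\Psi r=u$, and (3) gives $Ar=r$.

Multiplying all features by $s>0$ multiplies $A_t$ and $A$ by $s^2$. Each $A_t$ takes finitely many values. So for all but countably many $s$, every $I+\gamma_ts^2A_t$ is invertible on every sample path. Fix such an $s$. By Lemmas 1 and 2(b), the homogeneous recursion a.s. has an unbounded solution. On each such path, the $r_0$ with bounded orbit lie in a proper affine subspace, whatever the forcing term. Fubini's theorem completes the proof. $\Box$

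**Theorem 1:** Assume (A3), with $0<\alpha<1$ and $0\le\lambda\le1$. If (C) holds, scheme (1) converges for every chain, cost and choice of features satisfying (A1)–(A2). If (C) fails, it can diverge.

**Proof:** Combine Lemmas 4 and 5. $\Box$

**Remark:** By Jensen's inequality, $N_\pi(Q)$ lies in the closed unit disc. Thus (C) always holds for $\lambda=0$, and more generally whenever $\alpha^2(1+\lambda^2)\le1$. By Lemma 3, checking (C) is a convex problem in $w$.

We now drop (A3) and give a condition that each agent can enforce by itself. The proof sums one dissipation inequality per agent, in the manner of Moylan and Hill (1978). With $\beta=\alpha\lambda$, the threshold from the introduction is
$$\kappa^*(\alpha,\lambda)=\beta^2-\sqrt{(\lambda^2-\beta^2)(1-\beta^2)}.$$

**Theorem 2:** Let $0<\alpha<1$.

(a) Suppose the matrices $Q(x,x')$ share a positive invariant probability vector $\pi$. Suppose each agent with $\lambda_i>0$ has $q(i,i|x,x')>\kappa^*(\alpha,\lambda_i)$ for all $x,x'$. Then scheme (1) converges.

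(b) If $0<\kappa<\kappa^*(\alpha,\lambda)$, there is a doubly stochastic $Q$ satisfying (A3), with all $q(i,i)=\kappa$, for which the scheme can diverge.

**Proof:** (a) Put $\kappa_i:=\min\{\beta_i^2,\ \min_{x,x'}q(i,i|x,x')\}$ and $\vartheta_i:=\kappa_i/\lambda_i<1$, with $\vartheta_i:=0$ if $\lambda_i=0$. The stochastic matrices with entries
$$q'(i,j|x,x'):=\frac{q(i,j|x,x')-\kappa_i1_{\{i=j\}}}{1-\kappa_i}$$
share the invariant vector $\pi'_i:=\pi_i(1-\kappa_i)$.

Fix a real $r$, put $V^i:=\Phi^ir^i$, and work with the stationary process. Define
$$v^i_t:=V^i(X_t),\qquad s^i_t:=(z^i_t)^Tr^i,\qquad y^i:=\sum_jq'(i,j|X_0,X_1)v^j_1,$$
and write $\nu_i^2:=E(v^i_0)^2$, $\sigma_i^2:=E(s^i_0)^2$. Jensen's inequality gives
$$\sum_i\pi'_iE(y^i)^2\le\sum_i\pi'_i\nu_i^2.\tag{5}$$
Squaring $s^i_0-v^i_0=\beta_is^i_{-1}$ and $s^i_1=\beta_is^i_0+v^i_1$ and taking means gives
$$2E[s^i_0v^i_0]=(1-\beta_i^2)\sigma_i^2+\nu_i^2,\qquad 2\beta_iE[s^i_0v^i_1]=(1-\beta_i^2)\sigma_i^2-\nu_i^2.$$
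Set $a_i:=(1-\vartheta_i)(1-\beta_i^2)>0$ and $\varrho_i:=\alpha^2(1-\kappa_i)^2/(a_i(1+\vartheta_i))$. Since $\alpha\kappa_i=\vartheta_i\beta_i$,
$$
\begin{aligned}
-2(r^i)^T(Ar)^i&=2E\big[s^i_0\big(v^i_0-\alpha\kappa_iv^i_1-\alpha(1-\kappa_i)y^i\big)\big]\\
&=a_i\sigma_i^2+(1+\vartheta_i)\nu_i^2-2\alpha(1-\kappa_i)E[s^i_0y^i]\\
&=(1+\vartheta_i)\big(\nu_i^2-\varrho_iE(y^i)^2\big)+a_iE\Big(s^i_0-\frac{\alpha(1-\kappa_i)}{a_i}y^i\Big)^2.
\end{aligned}\tag{6}
$$
If $\lambda_i=0$, then $\varrho_i=\alpha^2<1$. Otherwise $1-\varrho_i$ has the sign of
$$(\lambda_i^2-\kappa_i^2)(1-\beta_i^2)-\beta_i^2(1-\kappa_i)^2=(\lambda_i^2-\beta_i^2)(1-\beta_i^2)-(\beta_i^2-\kappa_i)^2,$$
which is positive because $\kappa^*(\alpha,\lambda_i)<\kappa_i\le\beta_i^2$. By (5), (6) and (A1), for $r\neq0$,
$$-\sum_i\frac{2\pi'_i}{1+\vartheta_i}(r^i)^T(Ar)^i\ \ge\ \big(1-\max_i\varrho_i\big)\sum_i\pi'_i\nu_i^2>0.\tag{7}$$
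So $\dot r=Ar$ has a strict quadratic Lyapunov function, and $A$ is Hurwitz.

(b) Consider the circle with center $\kappa$ and radius $1-\kappa$. Since $\kappa<\beta^2<1$, it has a point $\omega$ with real part $\kappa/\beta^2$. At this point
$$(1-\beta^2)(\mathrm{Re}\,\omega)^2+(\mathrm{Im}\,\omega)^2-\frac{1-\beta^2}{\alpha^2}=\frac{(\beta^2-\kappa)^2-(\lambda^2-\beta^2)(1-\beta^2)}{\beta^2}>0.$$
So an arc of the circle lies outside $\mathcal E$. Place the agents on a directed ring, each polling itself with probability $\kappa$ and its successor otherwise. The eigenvalues of this $Q$ are $n$ equally spaced points on the circle. For large $n$ one of them lies outside $\mathcal E$. Then (C) fails and Lemma 5 applies. $\Box$

**Remark:** A common invariant vector exists for any fixed irreducible $Q$, and for any family of doubly stochastic matrices. In particular, any fixed irreducible network can be made convergent with no extra communication: agent $i$ polls itself with probability $\alpha^2\lambda_i^2$, and otherwise follows its original row of $Q$.

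## 3 Average cost

Now set $\alpha=1$ and $\lambda_i\in[0,1)$. The targets are $\mu^*:=\eta^T\bar c$ and a solution of $J=\bar c-\mu^*\mathbf 1+PJ$. The agents run (1) with $c(X_t,X_{t+1})-\mu_t$ in place of $c(X_t,X_{t+1})$, where
$$\mu_{t+1}=\mu_t+k_0\gamma_t\big(c(X_t,X_{t+1})-\mu_t\big),\qquad k_0>0.$$
We add the following assumption, which is (A6) of Mathkar and Borkar.

- **(A4)** The vector $\mathbf 1$ is not in the range of $\Psi$.

The pair $(\mu_t,r_t)$ obeys a recursion of the form (2), whose coefficients are covered by Lemma 1. Its mean matrix is block triangular, with diagonal blocks $-k_0$ and $A$. Therefore, when $A$ is Hurwitz, Lemma 2 gives $\mu_t\to\mu^*$ and $r_t\to r^*$ a.s., where $r^*$ is the unique solution of
$$(Ar^*)^i+(\Phi^i)^TD(I-\lambda_iP)^{-1}(\bar c-\mu^*\mathbf 1)=0,\qquad 1\le i\le n.$$
The rate is again $O(\varepsilon_t)$ for $\gamma_t=\gamma/(t+1)$ with $\gamma$ large. Lemma 5 also carries over. Indeed, $\mu_t$ does not depend on $r_0$ and only alters the forcing term, and mean zero features satisfy (A4).

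**Theorem 3:** Assume (A3), with $0\le\lambda<1$. If
$$(\mathrm{Re}\,\omega)^2+\frac{(\mathrm{Im}\,\omega)^2}{1-\lambda^2}\le1\qquad\text{for all }\omega\in N_\pi(Q),\tag{8}$$
the average cost scheme converges for every chain, cost and choice of features satisfying (A1), (A2) and (A4). If (8) fails, it can diverge.

**Proof:** By Lemmas 4 and 5, it suffices to show that any $w$ in (C) is a multiple of $\pi$. Lemma 3 at $\zeta=1$ shows that $W(I-Q)+(I-Q)^TW$ is positive semidefinite. Its quadratic form vanishes at $\mathbf 1$, so it annihilates $\mathbf 1$. This says that $Q^Tw=w$. $\Box$

The local rule takes a simple form, since $\kappa^*(1,\lambda)=\lambda^2$. By the *augmented chain* we mean the chain that moves from $(i,x)$ to $(j,x')$ with probability $p(x,x')q(i,j|x,x')$. By (A2), it is irreducible whenever $Q$ is fixed and irreducible.

**Theorem 4:** (a) Assume (A4). Suppose the $Q(x,x')$ share a positive invariant probability vector and the augmented chain is irreducible. If $q(i,i|x,x')\ge\lambda_i^2$ for all $i,x,x'$, the average cost scheme converges.

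(b) If $0<\kappa<\lambda^2$, there is a doubly stochastic $Q$ satisfying (A3), with all $q(i,i)=\kappa$, for which it can diverge.

**Proof:** The proof of Theorem 2(b) gives (b) unchanged. For (a), the computations (5) and (6) remain valid, with
$$\kappa_i=\lambda_i^2,\qquad\vartheta_i=\lambda_i,\qquad\varrho_i=1,\qquad(1-\kappa_i)/a_i=1/(1-\lambda_i).$$
So the left side of (7) is nonnegative. It remains to show that it vanishes only at $r=0$.

If it vanishes, then (5) is an equality and, a.s.,
$$y^i=(1-\lambda_i)s^i_0=(1-\lambda_i)\sum_{k\ge0}\lambda_i^kv^i_{-k}.$$
This is a convex combination of identically distributed variables, so $E(y^i)^2\le\nu_i^2$. Equality in (5) forces equality for every $i$. When $\lambda_i>0$, strict convexity and stationarity then make $v^i_t$ a.s. constant in $t$. Hence $y^i=v^i_0$ a.s. for all $i$, including those with $\lambda_i=0$.

Equality in (5) also means that, a.s., $v^j_1=y^i$ whenever $q'(i,j|X_0,X_1)>0$. Together these facts give $V^j(x')=V^i(x)$ along every transition of the augmented chain. So $\Psi r$ is constant, and (A4) and (A1) give $r=0$. $\Box$

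## 4 Discussion

1. ***Networks that need no modification:***

   An irreducible aperiodic $Q$ satisfies (C) for all $\alpha<1$ and $\lambda\le1$ if and only if it is reversible.

   Indeed, reversibility gives $N_\pi(Q)\subseteq[-1,1]\subseteq\mathcal E$. Conversely, take $\lambda=1$ and normalize the weights in (C) to sum to one. They satisfy
   $$|\mathrm{Im}\,v^*WQv|\le\alpha^{-1}\sqrt{1-\alpha^2}\;v^*Wv.$$
   As $\alpha\uparrow1$, any limit point $w$ makes $WQ$ symmetric, which is detailed balance.

   Likewise, (8) holds for all $\lambda<1$ exactly when $N_\pi(Q)$ is real, that is, when $Q$ is reversible. Symmetric gossip with a fixed matrix therefore tolerates traces of any length.

2. ***Eigenvalues do not suffice:***

   The simulations of Mathkar and Borkar use
   $$Q=\begin{bmatrix}5/12&5/12&1/6\\1/4&1/4&1/2\\1/3&1/3&1/3\end{bmatrix}=\tfrac13\mathbf 1\mathbf 1^T+\tfrac1{12}(1,-1,0)^T(1,1,-2),$$
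   with eigenvalues $1,0,0$. The three vectors appearing here are orthogonal. So $Q$ is orthogonally similar to the direct sum of $1$ and a $2\times2$ nilpotent block with entry $1/\sqrt{12}$. Hence $N_\pi(Q)$ is the convex hull of $1$ and the disc of radius $1/\sqrt{48}$ about $0$. By Theorem 3, the average cost scheme on this network converges for all chains and features exactly when $\lambda\le\sqrt{47/48}$.

3. ***Comparison with off-policy traces:***

   For lookup tables, the mean update of (1) is an analogue of the off-policy $Q(\lambda)$ operator of Harutyunyan et al (2016), with the agent index playing the part of the action. Their sufficient condition would read $2\alpha\lambda(1-q(i,i))<1-\alpha$. At $\alpha=0.99$ and $\lambda=0.5$ it requires a self-polling probability of about $0.99$. By Theorem 2, $0.19$ suffices here, for arbitrary private features.

4. ***Performance comparison for the discounted problem:***

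   Let $Q_0$ be irreducible, let $\lambda<1$ be common to all agents, and poll with $Q=\lambda I+(1-\lambda)Q_0$. This mixture resembles the $Q(\lambda)$ of Peng and Williams (1996), and Theorem 2 applies to it. Now $\mathcal M=I-Q_0\otimes K$, where
   $$K:=\alpha(1-\lambda)(I-\beta P)^{-1}P,\qquad\|K\|\le\alpha_\lambda:=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}.$$
   Let $\Pi_i$ be the orthogonal projection onto the range of $\Phi^i$. Since $(I-\beta P)^{-1}\bar c=J-KJ$, the limiting estimates satisfy
   $$V^i=\Pi_i\Big[J+K\sum_jq_0(i,j)(V^j-J)\Big].$$
   Put $e_i:=\|V^i-J\|^2$ and $e_i^*:=\|\Pi_iJ-J\|^2$. As in Mathkar and Borkar, Pythagoras' theorem and convexity give $e\le e^*+\alpha_\lambda^2Q_0e$. Hence, componentwise,
   $$e\le(I-\alpha_\lambda^2Q_0)^{-1}e^*.$$
   This is their bound with $\alpha$ lowered to $\alpha_\lambda$. As $\lambda\uparrow1$, each agent's error tends to the least that its own features allow.

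5. ***Limitations:***

   The common invariant vector in Theorem 2 cannot simply be dropped, even for $\lambda=0$. Let $X_t$ be i.i.d. uniform on $\{1,2\}$. Give agent $i\in\{1,2\}$ the feature equal to $1$ at state $i$ and $1/2$ at the other state, and let both poll agent $X_{t+1}$. Then $A\mathbf 1=(3\alpha/4-5/8)\mathbf 1$, so $A$ is unstable for $\alpha>5/6$.

   Our criterion for an individual network assumes (A3). For state-dependent polling we have the sharp uniform threshold, but an exact criterion for each network remains open.
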